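# Robust Classification Under $\ell_0$ Attack for the Gaussian Mixture Model: Optimality to Within One Coordinate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the two-class Gaussian mixture when an adversary may overwrite any $k$ of the $d$ input coordinates. For diagonal covariance, Delgosha, Hassani and Pedarsani proved upper and lower bounds on the optimal robust error that match at budgets a factor $\log^2 d$ apart. We remove this factor. Under their normalization, we give a formula for the optimal error that is accurate to $O(1/k)$, uniformly in the dimension and the mean. A clipped inner product attains the optimum to within $O(1/k^2)$ whenever the optimum is bounded away from $1/2$. Under an explicit nondegeneracy condition, the gap in budget is a single coordinate: the error of this classifier against $k-1$ corruptions is at most that of every classifier against $k$. This guarantee extends to large signal-to-noise ratios, where the error is exponentially small. We also extend the formula to diagonal plus low-rank covariance, and locate the phase transition for a class of positively dependent noise models.

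## 1 Introduction

Small, deliberately chosen changes to an input can alter the prediction of an accurate classifier [11]. In a sparse, or $\ell_0$, attack, the adversary picks $k$ coordinates and writes any values there. One coordinate is enough to control a linear classifier, so a robust rule has to be nonlinear.

Delgosha, Hassani and Pedarsani [2] analyzed this problem for inputs drawn from $\mathcal N(\pm\mu,\Sigma)$. Their classifier, FilTrun, discards the most informative coordinates and applies a trimmed inner product to the rest. Their optimality theorem concerns diagonal $\Sigma$, with $\nu=\Sigma^{-1/2}\mu$ of unit norm. Sort $\nu$ by decreasing magnitude and fix $c\in(0,1)$. Let $j_c$ be the first index with $\|\nu_{[1:j_c]}\|_2\ge c$, and put $\Lambda_c=\|\nu_{[1:j_c]}\|_1$. By [2, Theorem 4], the optimal robust error satisfies
$$
\mathcal L^*\Big(\frac{\Lambda_c}{\log d}\Big)\le \bar\Phi(\sqrt{1-c^2})+O_c\Big(\frac1{\sqrt{\log d}}\Big),\qquad 
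\mathcal L^*(\Lambda_c\log d)\ge \bar\Phi(\sqrt{1-c^2})-\frac1{\log d}. \tag{1}
$$
This determines the polynomial order of the critical budget. When the coordinates are equally informative, however, the entire passage from the Bayes error to $1/2$ lies between the two budgets in (1). *What is the optimal error at a given budget? Which classifier attains it? How much budget must an explicit classifier give up?*

**Summary of Contributions.**

- We introduce an attack that uses the budget exactly, and derive from it a lower bound that is accurate to second order (Section 3.2).
- For diagonal $\Sigma$, we prove that a clipped inner product is optimal up to a factor close to one *at the same budget*. Under a nondegeneracy condition, our bounds match at budgets $k-1$ and $k$ with no error term. Neither statement requires $\|\nu\|_2$ to be bounded (Theorem 3).
- We give a formula for $\mathcal L^*(k)$ with dimension-free error $O(1/k)$. It extends to a diagonal covariance plus $r$ bounded factors, with error $O((1+r)/k)$ (Theorem 4 and Corollary 1).
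- We show that FilTrun fails at the critical scale (Example 3). We also find the phase transition for positively dependent noise at large signal-to-noise ratio (Theorem 5).

## 2 Problem Formulation

Let $y$ be uniform on $\{\pm1\}$ and let $x\sim\mathcal N(y\mu,\Sigma)$, with $\Sigma$ positive definite. For an integer $k$, let $\mathcal B_0(x,k)=\{x':\|x-x'\|_0\le k\}$. The robust error of a Borel classifier $\mathcal C:\mathbb R^d\to\{\pm1\}$ and its optimal value are
$$
\mathcal L(\mathcal C,k)=\mathbb P\big(\exists x'\in\mathcal B_0(x,k):\mathcal C(x')\ne y\big),\qquad \mathcal L^*(k)=\inf_{\mathcal C}\mathcal L(\mathcal C,k).
$$
The event here is analytic, hence universally measurable. We write $\nu=\Sigma^{-1/2}\mu$, and assume $\|\nu\|_2=1$ only where stated. Multiplying coordinates by nonzero constants preserves $\ell_0$ distances. In proofs for diagonal $\Sigma$, we may therefore take $\Sigma=I$ and $\mu=\nu$ with all $\nu_i\ge0$.

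**Further Related Work.** The follow-up paper [3] treats identically distributed coordinates with general noise. It separates budgets below $d^{1/2-\delta}$ from those above $d^{1/2+\delta}$.

Clipping the likelihood ratio is due to Huber [5], who proved it minimax when each observation is contaminated independently. Huber-Carol [6] and Rieder [10] found the Gaussian limit for shrinking neighborhoods, and the curve in Example 2 is the one for their total variation model. Wang [13] added nuisance parameters, which play a role similar to our factors. Our adversary differs in seeing the whole input and in having a hard budget. Vallinayagam, Pensia and Jog [12] compare these two kinds of adversary for identically distributed samples. Their comparison allows a factor $1\pm\delta$ in the contamination level and constant factors in the sample size.

Couplings were used to bound adversarial error in [1, 9]. We combine them with a change of measure of the kind known as the meta-converse in channel coding [8]. The new step is the choice of the auxiliary law and its analysis.

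**Notation.** $Z$ is standard normal, with density $\varphi$, distribution function $\Phi$ and tail $\bar\Phi$. We write $\operatorname{clip}_t(u)=\max(-t,\min(u,t))$ and
$$\chi(u)=\mathbf 1[u<0]+\tfrac12\mathbf 1[u=0],$$
so that $\chi(u)+\chi(-u)=1$. Outside (1) and Remark 1, $c$ and $C$ are positive constants that may change from line to line. They are absolute unless stated otherwise.

We use the Berry–Esseen theorem in the following form. If independent centered variables are bounded by $B$ and have total variance $s^2$, then the distribution function of their sum is uniformly within $CB/s$ of that of $\mathcal N(0,s^2)$.

## 3 Main Results

Section 3.1 describes the classifier and Section 3.2 the attack. Section 3.3 compares the resulting bounds, and Section 3.4 treats positively dependent noise.

### 3.1 Upper Bound on the Optimal Robust Classification Error: Algorithm and Guarantee

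Given $b\in\mathbb R^d$ and $t\ge0$, let
$$F(x)=\sum_{i=1}^d\operatorname{clip}_t(b_ix_i).$$
The classifier $\mathcal C_{b,t}$ returns $+1$ if $F>0$ and $-1$ otherwise.

**Theorem 1.** *For all $\mu,\Sigma,b,t,k$, with $P=\mathcal N(\mu,\Sigma)$,*
$$\mathcal L(\mathcal C_{b,t},k)\le\mathbb E_P\,\chi(F-2tk).$$

*Proof.* An attack changes $F$ by at most $2tk$, and $F$ is odd. An error therefore requires $F(x)\le2tk$ when $y=1$, and $F(-x)<2tk$ when $y=-1$. ∎

For diagonal $\Sigma$ we take $b=\Sigma^{-1}\mu$ and determine $t$ from
$$
\sum_{i=1}^d\frac{\mathbb E\sinh G_i}{\mathbb E\cosh G_i}=2k,\qquad G_i=(|\nu_iZ|-t)_+. \tag{2}
$$
At $t=0$ the left side equals $2k_0$, where
$$k_0=\sum_i\big(\Phi(|\nu_i|)-\tfrac12\big),$$
and it tends to $0$ as $t\to\infty$. A term with $\nu_i\neq0$ has derivative
$$-\frac{\mathbb E[\cosh G_i;\,G_i>0]}{\mathbb E\cosh G_i}+\Big(\frac{\mathbb E\sinh G_i}{\mathbb E\cosh G_i}\Big)^2\in[-1,0).$$
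So for $1\le k<k_0$, equation (2) has a unique solution, and
$$t\ge 2(k_0-k)/d. \tag{3}$$
We call the resulting classifier $\mathrm{Clip}_k$. For $k\ge k_0$, we let $\mathrm{Clip}_k$ be constant.

### 3.2 Lower Bound on the Optimal Robust Classification Error: A Strategy for the Adversary

We look for an auxiliary law under which every classifier has robust error at least $1/2$, and then compare it with the true law. The linear map in the next theorem is the identity except in Appendix C.

**Theorem 2.** *Let $P$ be a law on $\mathbb R^n$ whose image under a linear map $\Pi$ is $\mathcal N(\mu,\Sigma)$. Let $W,W'$ have a common law $Q'$ and satisfy $\|\Pi(W+W')\|_0\le2k$ almost surely. Then for every $\lambda>0$,*
$$\mathcal L^*(k)\ge\lambda/2-(\lambda Q'-P)_+(\mathbb R^n).$$

*Proof.* Fix a classifier. Let $A_\pm$ be the set of $\omega$ such that $\mathcal B_0(\pm\Pi\omega,k)$ contains a point labeled $\mp1$. The robust error is $(P(A_+)+P(A_-))/2$. The balls of radius $k$ around $\Pi W$ and $-\Pi W'$ intersect, so $W\in A_+$ or $W'\in A_-$. Hence $Q'(A_+)+Q'(A_-)\ge1$. Finally, $P(A)\ge\lambda Q'(A)-(\lambda Q'-P)_+(\mathbb R^n)$ for every measurable $A$. ∎

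Now let $P=\mathcal N(\nu,I)$ with $\nu_i\ge0$, let $1\le k<k_0$, and let $t$ solve (2). Put
$$f_i(u)=\operatorname{clip}_t(\nu_iu),\qquad g_i(u)=\nu_iu-f_i(u),\qquad a=2tk.$$
The construction has three steps.

**Tilting.** Draw $X\sim Q$, where $dQ\propto e^{-F}dP$. The coordinates of $X$ are independent, with densities $\varphi e^{g_i}/\mathbb E\cosh G_i$.

**Marking.** Given $X$, mark the coordinates independently, with probabilities
$$p_i=1-e^{-2(\nu_iX_i-t)_+}.$$
Let $N$ be the number of marks. Obtain $X'$ from $X$ by reversing the signs of all *unmarked* coordinates.

**Conditioning.** Let $(W,W')$ be $(X,X')$ conditioned on $N=2k$.

The inputs $W$ and $-W'$ then differ in exactly $2k$ signs. The adversary can make them coincide by flipping $k$ signs in each. Define
$$R(x)=\mathbb P(N=2k\mid X=x),\qquad w=R/\mathbb E_QR.$$

**Lemma 1.** *We have $\mathbb EN=2k$ and $\mathbb E_QF=a$. Both $W$ and $W'$ have law $wQ$. Almost surely, $\|W+W'\|_0=2k$ and $F(W)+F(W')=2a$.*

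*Proof.* The function $g_i$ is odd, so
$$\mathbb Ep_i=\frac{\int_0^\infty\varphi\,(e^{g_i}-e^{-g_i})}{\mathbb E\cosh G_i}=\frac{\mathbb E\sinh G_i}{\mathbb E\cosh G_i}.$$
Thus (2) says that $\mathbb EN=2k$. An unmarked coordinate has density proportional to $\varphi e^{-|g_i|}$, which is even. Hence $X$ and $X'$ have the same law given the marks. A marked coordinate has $f_i(X_i)=t$, so $F(X)+F(X')=2tN$ and $\|X+X'\|_0=N$. Taking expectations gives $\mathbb E_QF=a$, and conditioning on $N=2k$ gives the rest. ∎

The event $N=2k$ has probability only of order $k^{-1/2}$. Even so, conditioning on it barely changes the law of $X$. Throughout, put
$$\varepsilon=\frac{1+\|\nu\|_2^2}{k},\qquad\sigma^2=\operatorname{Var}_QF.$$

**Lemma 2.** *There is an absolute constant $c_0>0$ such that $\mathbb E_Q|w-1|\le C\varepsilon$ whenever $\varepsilon\le c_0$.*

The proof is in Appendix A.

### 3.3 Optimality of Clipping

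#### 3.3.1 Comparing the Bounds

The next theorem is our main result. Its proof is in Appendix B.

**Theorem 3.** *There are absolute constants $c_0,C>0$ with the following property. Let $\Sigma$ be diagonal, let $d$ and $\mu$ be arbitrary, and let $1\le k<k_0$ satisfy $\varepsilon\le c_0$.*

1. *We have*
$$\mathcal L^*(k)\le\mathcal L(\mathrm{Clip}_k,k)\le\Big(1+C\varepsilon^2+\frac{C\varepsilon^2}{\sigma+\varepsilon}\Big)\mathcal L^*(k).$$
2. *If $t\ge C\varepsilon^2$, which by (3) holds whenever $k_0-k\ge Cd\varepsilon^2$, then*
$$\mathcal L(\mathrm{Clip}_k,k-1)\le\mathcal L^*(k)\le\mathcal L(\mathrm{Clip}_k,k).$$

The loss is quadratic in $\varepsilon$ for the following reason. By Lemma 1, the test $\chi(F-a)$ has expectation exactly $1/2$ under $wQ$. If $w$ were constant, this would be the Neyman–Pearson test between $P$ and $wQ$, and Theorems 1 and 2 would agree. Since $w-1$ is of order $\varepsilon$, the test is suboptimal only in a band of width about $\varepsilon$ around $F=a$. Inside that band it loses only about $\varepsilon$.

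**Example 1.** Let $\Sigma=I$ and $\mu=\alpha\mathbf 1$, and fix $\delta>0$. Suppose that $\delta k_0\le k\le(1-\delta)k_0$ and $d^{-1/2}\le\alpha\le\alpha_0$, where $\alpha_0=\alpha_0(\delta)$ is small. Then $k_0\asymp\alpha d$ and $\varepsilon\le C\alpha/\delta$, so both parts of Theorem 3 apply. At $\alpha=d^{-1/2}$ this is the first running example of [2], and the factor $\log^2d$ is replaced by one coordinate. At $\alpha=\alpha_0$ the budget is linear in $d$ and the error is exponentially small, and the gap is still one coordinate.

#### 3.3.2 The Error Curve, Phase Transitions, and Trade-offs

For $v\in\mathbb R^d$, define $\rho_0(v,k)\ge0$ by
$$
\rho_0(v,k)^2=\|v\|_2^2-\min_{t\ge0}\Big\{\sum_i\mathbb E(|v_iZ|-t)_+^2+4kt\Big\}. \tag{4}
$$
If $k\ge\|v\|_1/\sqrt{2\pi}$, the minimizer is $t=0$ and $\rho_0=0$. Otherwise it solves $\sum_i\mathbb E(|v_iZ|-t)_+=2k$, which is the linearization of (2). In that case $\rho_0^2=\sum_i\mathbb E\min(v_i^2Z^2,t^2)$.

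**Theorem 4.** *Let $\Sigma=D^{1/2}(I+UU^{\mathsf T})D^{1/2}$, with $D$ positive diagonal and $U\in\mathbb R^{d\times r}$, $r\ge0$. Suppose that $\|U\|_{\rm op}\le K$ and $\|\nu\|_2\le K$. Define*
$$\rho(k)^2=\min_{\theta\in\mathbb R^r}\big\{\|\theta\|_2^2+\rho_0(D^{-1/2}\mu-U\theta,k)^2\big\}.$$
*Then for all $d$ and all $k\ge1$,*
$$\big|\mathcal L^*(k)-\bar\Phi(\rho(k))\big|\le C_K\,\frac{1+r}{k},$$
*where $C_K$ depends only on $K$. The upper bound is achieved by a classifier of the form $\mathcal C_{b,t}$.*

In the setting of (1), we obtain the following.

**Corollary 1.** *Let $\Sigma$ be diagonal and $\|\nu\|_2=1$, so that $\rho(k)=\rho_0(\nu,k)$. For all $d$ and all $k\ge1$,*
$$
\big|\mathcal L^*(k)-\bar\Phi(\rho(k))\big|\le\frac Ck,\qquad 0\le\mathcal L(\mathrm{Clip}_k,k)-\mathcal L^*(k)\le\frac{C}{k\,(1+k\rho(k))}.
$$

Both results are proved in Appendix C.

**Remark 1.** Corollary 1 sharpens both halves of (1). The function $\rho_0$ is 1-Lipschitz in $v$ by Lemma 3 below. Hence $\rho(k)\le\sqrt{1-c^2}$ as soon as $k\ge\Lambda_c/\sqrt{2\pi}$. In the other direction, take $t=\tau|\nu_{j_c}|$ in (4) and use $|\nu_{j_c}|\Lambda_c\le1$. For every $\tau>0$, this gives
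$$\rho(k)^2\ge1-c^2-\mathbb E(|Z|-\tau)_+^2-4\tau k/\Lambda_c.$$
So $\rho(k)^2\ge1-c^2-o(1)$ whenever $k=o(\Lambda_c)$.

**Example 2.** Let $\Sigma=I$, $\mu=\mathbf 1/\sqrt d$ and $k=\lfloor\kappa\sqrt d\rfloor$, with $\kappa>0$ fixed. If $\kappa<1/\sqrt{2\pi}$, let $\tau$ solve $\varphi(\tau)-\tau\bar\Phi(\tau)=\kappa$. Then
$$\mathcal L^*(k)\to\bar\Phi\Big(\sqrt{\mathbb E\min(Z^2,\tau^2)}\Big),$$
and $\mathrm{Clip}_k$ is within $O(1/d)$ of optimal. If $\kappa\ge1/\sqrt{2\pi}$, the limit is $1/2$. The jump found in [2] on the scale $\log_dk$ is thus a continuous curve on the scale $k/\sqrt d$, ending at $k=\sqrt{d/(2\pi)}$.

**Example 3.** In Example 2, the robust error of FilTrun tends to $1$ for every $\kappa>0$, whichever $n>2k$ coordinates it keeps. Take $y=1$ and replace the $k$ largest surviving entries by very negative numbers. The trimmed sum becomes the sum of the $n-2k$ smallest original entries.

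If $n<4k$, these entries lie in the lower half of the sample, so their average is negative with probability tending to $1$. If $n\ge4k$, the sum of all entries is $O_{\mathbb P}(\sqrt n)$. The $2k$ largest contribute at least $ck\sqrt{\log(n/k)}$ with probability tending to $1$. This is of larger order than $\sqrt n$, uniformly in $4k\le n\le d$.

### 3.4 Positively Dependent Noise

The marking step has an analogue for correlated coordinates, in which whole clusters are marked together. It locates the phase transition with no assumption on rank or on the geometry of the dependence. The proof is in Appendix D.

**Theorem 5.** *Suppose that $\Sigma^{-1}$ has nonpositive off-diagonal entries and that $\Sigma^{-1}\mu$ has nonnegative entries. Let $k_0=\sum_i(\Phi(\mu_i/\sqrt{\Sigma_{ii}})-\frac12)$, and let $\zeta$ be the largest eigenvalue of the correlation matrix. Then*
$$
\mathcal L^*(k)\le\frac{\zeta d}{4(k_0-k)^2}\quad(k<k_0),\qquad \mathcal L^*(k)\ge\frac12-\frac{\zeta d}{8(k-k_0)^2}\quad(k>k_0).
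$$

The transition is sharp when $k_0\gg\sqrt{\zeta d}$. For instance, let $\Sigma_{ij}=\beta^{|i-j|}$ and $\mu=\alpha\mathbf 1$, with $\beta\in[0,1)$ and $\alpha>0$ fixed. The error then passes from near $0$ to near $1/2$ within $O(\sqrt d)$ of $d(\Phi(\alpha)-\frac12)$.

## 4 Conclusion

For diagonal Gaussian mixtures, we determined the optimal $\ell_0$-robust error with no loss in the budget and no dependence on the dimension. A clipped inner product is optimal to second order, and it gives up at most one coordinate under the condition of Theorem 3.

We do not obtain the exact error curve for arbitrary covariance, since Theorem 4 requires bounded factors with $r=o(k)$ and Theorem 5 gives only the transition. We also do not know whether the condition $t\ge C\varepsilon^2$ can be dropped.

## A Estimates for the Tilted Law (Proof of Lemma 2)

In Appendices A and B, expectations of functions of $X$ are under $Q$ unless indicated. We write $S=1+\|\nu\|_2^2=\varepsilon k$ and take $c_0$ sufficiently small. In particular, $k\ge1/c_0$ is large.

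**Moments.** Call $i$ *light* if $0<\nu_i\le1$. At most $S$ coordinates have $\nu_i>1$, and those with $\nu_i=0$ have $f_i=p_i=0$. For light $i$, the density of $X_i$ is at most $\varphi(u)e^{|u|}$, and $p_i\le2\nu_i|X_i|$. Hence
$$\sum_i\mathbb Ep_i^2\le CS,\qquad\sigma^2\le CS+St^2. \tag{5}$$

Let $i$ be light and $s=t/\nu_i$. On $|u|\ge s$ we have $|g_i(u)|\le|u|-s$. Given $Z>s$, the overshoot $Z-s$ is stochastically dominated by $|Z|$. Also $1\le\mathbb E\cosh G_i\le C$. It follows that, for either sign,
$$c\,\bar\Phi(t/\nu_i)\le Q(f_i=\pm t)\le C\,\bar\Phi(t/\nu_i). \tag{6}$$

The light coordinates satisfy $\sum\mathbb Ep_i\ge2k-S\ge k$, and $p_i=0$ unless $f_i=t$. By Cauchy–Schwarz, (5) and (6),
$$\sum_{i\text{ light}}\bar\Phi(t/\nu_i)\ge ck^2/S. \tag{7}$$
By (6), $\operatorname{Var}f_i\ge ct^2\bar\Phi(t/\nu_i)$ for light $i$. Hence $\sigma^2\ge ct^2k^2/S$, that is, $St^2\le C\varepsilon^2\sigma^2$. Inserting this in (5) gives
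$$\sigma^2\le CS,\qquad t/\sigma\le C\sqrt S/k\le C\varepsilon,\qquad t\le C\varepsilon. \tag{8}$$

**Splitting.** Each $f_i$ has variance at most $t^2\le\sigma^2/3$. We can therefore partition the coordinates into $I_1,I_2$ so that both sums $F_j=\sum_{i\in I_j}f_i$ have variance at least $\sigma^2/3$. By Berry–Esseen, for every interval $J$,
$$Q(F_j\in J)\le C(|J|+t)/\sigma. \tag{9}$$

Define $M_j=\sum_{I_j}(p_i-\mathbb Ep_i)$, $T_j=\sum_{I_j}p_i^2$ and
$$\eta_j=\varepsilon+\frac{M_j^2+T_j}{k}+\sqrt k\,\mathbf 1[T_j>k/4].$$
The variable $\eta_j$ depends only on the coordinates in $I_j$. The $p_i$ are independent and lie in $[0,1]$, so (5) gives $\mathbb EM_j^4+\mathbb ET_j^2\le CS^2$. It also gives $\mathbb Ee^{T_j}\le e^{CS}$, so $Q(T_j>k/4)\le e^{-k/8}$. Thus
$$\mathbb E\eta_j^2\le C\varepsilon^2. \tag{10}$$

**Local Poisson approximation.** Let $\pi_M=e^{-M}M^{2k}/(2k)!$ and $\pi_*=\pi_{2k}\asymp k^{-1/2}$. We claim that, pointwise,
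$$|R/\pi_*-1|\le C\max(\eta_1,\eta_2). \tag{11}$$
Fix $X$, and put $M=\sum_ip_i=2k+M_1+M_2$ and $T=T_1+T_2$. There are three cases.

If $T>k/2$, then some $\eta_j\ge\sqrt k$, and (11) follows from $R\le1$.

If $M<k$, then Chebyshev's inequality gives $R\le1/k$. Moreover $\max_j\eta_j\ge k/4$, so (11) holds.

Otherwise, $\sum_ip_i(1-p_i)=M-T\ge k/2$. For $|u|\le\pi$, put $z=e^{\mathrm iu}-1$. Then
$$
|1+p_iz-e^{p_iz}|\le p_i^2u^2/2,\qquad \max(|1+p_iz|,|e^{p_iz}|)\le e^{-2p_i(1-p_i)\sin^2(u/2)}.
$$
Telescoping gives $|\prod_i(1+p_iz)-e^{Mz}|\le CTu^2e^{-cku^2}$. By Fourier inversion, $|R-\pi_M|\le CTk^{-3/2}$. Since $M\ge k$,
$$\frac{\pi_M}{\pi_*}=\exp\Big(2k-M+2k\log\frac M{2k}\Big)\in\Big[1-\frac{C(M-2k)^2}{k},\,1\Big].$$
This proves (11).

By (10) and (11), $\mathbb ER/\pi_*=1+O(\varepsilon)$. Dividing by this quantity and using $\eta_j\ge\varepsilon$, we obtain an absolute constant $C_1$ such that
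$$|w-1|\le C_1\max(\eta_1,\eta_2). \tag{12}$$
Lemma 2 follows from (10) and (12). ∎

## B Proof of Theorem 3

**The gap between the bounds.** Put $h=e^{F-a}$ and $\lambda=1/\mathbb Eh$, so that $dP=\lambda h\,dQ$. Jensen's inequality and $\mathbb EF=a$ give $\lambda\le1$. Abbreviate $\chi(F-a)$ to $\chi$. Let $\bar{\mathcal L}=\lambda\mathbb E[h\chi]$, which is the upper bound of Theorem 1.

By Lemma 1, $\chi(F(W)-a)+\chi(F(W')-a)=1$. Hence $\mathbb E[w\chi]=1/2$, and
$$\bar{\mathcal L}=\lambda\big(\tfrac12-\mathbb E[(w-h)\chi]\big).$$
Theorem 2 with $Q'=wQ$ gives $\mathcal L^*(k)\ge\lambda(\frac12-\mathbb E(w-h)_+)$. Subtracting,
$$\bar{\mathcal L}-\mathcal L^*(k)\le\lambda\,\mathbb E\Delta,\qquad\Delta=(w-h)_+-(w-h)\chi. \tag{13}$$

The variable $\Delta$ equals $(h-w)_+$ when $h<1$, $(w-h)_+$ when $h>1$, and $|w-1|/2$ when $h=1$. So $0\le\Delta\le|w-1|$, and $\Delta=0$ unless $h$ lies between $w$ and $1$. Also $\Delta\le h$ when $h<1$, and $\Delta\le w^2/h$ when $h>1$. Consequently, $|w-1|\le\eta$ implies $\Delta\le\Gamma(\eta,F-a)$, where
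$$
\Gamma(\eta,u)=\begin{cases}\eta\,\mathbf 1[|u|\le2\eta],&\eta\le1/2,\\ 9\eta^2e^{-|u|},&\eta>1/2.\end{cases}
$$

By (12), $\Delta\le\sum_{j=1}^2\Gamma(C_1\eta_j,F-a)$. In the $j$th term, condition on the coordinates in $I_j$ and apply (9) to the other half. If $C_1\eta_j>1/2$, apply it on each unit interval and sum. In both cases the conditional expectation is at most $C\eta_j(\eta_j+t)/\sigma$. By (8) and (10), $\mathbb E\Delta\le C\varepsilon^2/\sigma$. Lemma 2 also gives $\mathbb E\Delta\le C\varepsilon$. Together, these yield
$$\bar{\mathcal L}-\mathcal L^*(k)\le\frac{C\lambda\varepsilon^2}{\sigma+\varepsilon}. \tag{14}$$

**Part 1.** By Berry–Esseen and (8),
$$\bar{\mathcal L}\ge\frac\lambda e\,Q(a-1<F<a)\ge\lambda\Big(\frac c{1+\sigma}-\frac{Ct}\sigma\Big)\ge\frac{c\lambda}{2(1+\sigma)}.$$
Dividing (14) by this bound gives
$$1-\frac{\mathcal L^*(k)}{\bar{\mathcal L}}\le C\varepsilon^2+\frac{C\varepsilon^2}{\sigma+\varepsilon}\le\frac12.$$
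Part 1 follows, because $\mathcal L(\mathrm{Clip}_k,k)\le\bar{\mathcal L}$.

**Part 2.** Put $q_j=Q(a-2t(j+1)<F\le a-2tj)$. We first show that
$$q_0\ge t/(4\sigma). \tag{15}$$
Choose a large absolute integer $n_0$, and then take $c_0$ small enough that $n_0t/\sigma$ is small. Berry–Esseen gives
$$q_0+\dots+q_{n_0-1}\ge\Phi(2n_0t/\sigma)-\tfrac12-Ct/\sigma\ge n_0t/(2\sigma).$$

Next we compare consecutive terms. One half of the partition, say $I_1$, carries at least half of the sum in (7). Condition on the set of light $i\in I_1$ with $|f_i|=t$, and on the values of the other $f_i$ with $i\in I_1$. Let $n$ be the size of this set. By (6), $F_1$ is then a constant plus $2tB$, where $B$ is a sum of $n$ independent Bernoulli variables with parameters in $[c,1-c]$.

The law of such a sum is unimodal, so
$$d_{\rm TV}(B,B+1)=\max_l\mathbb P(B=l)\le C/\sqrt{n+1}.$$
By (6) and (7), $\mathbb En\ge ck$, and clearly $\operatorname{Var}n\le\mathbb En$. Averaging and using Chebyshev's inequality, we get $d_{\rm TV}(F_1,F_1+2t)\le C/\sqrt k$.

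Now $q_j-q_{j+1}=\mathbb E[\psi(F_1)-\psi(F_1+2t)]$, where
$$\psi(u)=Q\big(a-2t(j+1)<u+F_2\le a-2tj\big).$$
By (9), $0\le\psi\le Ct/\sigma$. Hence $|q_j-q_{j+1}|\le Ct/(\sigma\sqrt k)$, and
$$q_0\ge\frac t{2\sigma}-\frac{Cn_0t}{\sigma\sqrt k}.$$
This proves (15), since $k\ge1/c_0$.

Finally, apply Theorem 1 at budget $k-1$. The difference $\chi(F-a)-\chi(F-a+2t)$ is nonnegative, and it is at least $1/2$ on $\{a-2t<F\le a\}$. Therefore
$$\bar{\mathcal L}-\mathcal L(\mathrm{Clip}_k,k-1)\ge\tfrac12\lambda e^{-2t}q_0\ge c\lambda t/\sigma.$$
When $t/\varepsilon^2$ exceeds a sufficiently large absolute constant, this is at least the right side of (14). Then $\mathcal L(\mathrm{Clip}_k,k-1)\le\mathcal L^*(k)$. ∎

## C Proofs of Theorem 4 and Corollary 1

We fix $k$ and write $\rho_0(v)=\rho_0(v,k)$. Let $\mathcal K$ be the convex cone of pairs $(f,t)$, where $t\geq0$ and $f=(f_1,\dots,f_d)$ consists of odd Borel functions with $|f_i|\le t$. Put
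$$\|f\|^2=\sum_i\mathbb Ef_i(Z)^2,\qquad\ell_f(v)=\sum_iv_i\,\mathbb E[Zf_i(Z)].$$
By Cauchy–Schwarz, $|\ell_f(v)|\le\|f\|\,\|v\|_2$.

**Lemma 3.** *Let $t^*$ be the minimizer in (4), and let $f_i^*(u)=\operatorname{clip}_{t^*}(v_iu)$.*

1. *For all $(f,t)\in\mathcal K$, we have $\ell_f(v)-2kt\le\rho_0(v)\|f\|$. Moreover, $\ell_{f^*}(v)-2kt^*=\|f^*\|^2=\rho_0(v)^2$.*
2. *For all $u\in\mathbb R^d$, we have $\rho_0(v+u)^2\le\rho_0(v)^2+2\ell_{f^*}(u)+\|u\|_2^2\le(\rho_0(v)+\|u\|_2)^2$.*

*Proof.* Consider
$$J_v(f,t)=2\ell_f(v)-4kt-\|f\|^2=\|v\|_2^2-\sum_i\mathbb E(v_iZ-f_i(Z))^2-4kt.$$
For fixed $t$, clipping maximizes the last expression. So the maximum of $J_v$ on $\mathcal K$ is $\rho_0(v)^2$, attained at $(f^*,t^*)$. Optimizing along each ray of $\mathcal K$ gives part 1.

The derivative of $J_v$ at the maximizer toward any point of $\mathcal K$ is nonpositive. Hence $J_v(f,t)\le\rho_0(v)^2-\|f-f^*\|^2$, and
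$$J_{v+u}(f,t)\le\rho_0(v)^2+2\ell_{f^*}(u)+2\|u\|_2\|f-f^*\|-\|f-f^*\|^2.$$
The last two terms sum to at most $\|u\|_2^2$, which gives part 2. ∎

**Lemma 4.** *Let $(f,t)\in\mathcal K$ with $\|f\|>0$, and let $z\sim\mathcal N(0,I)$. For all $v\in\mathbb R^d$ and $s\in\mathbb R$,*
$$\Big|\mathbb P\Big(\sum_if_i(z_i+v_i)\le s\Big)-\Phi\Big(\frac{s-\ell_f(v)}{\|f\|}\Big)\Big|\le\frac{Ct(1+\|v\|_2^2)}{\|f\|}.$$
*The same bound holds with a strict inequality in the event.*

*Proof.* We may assume that $t(1+\|v\|_2^2)\le\|f\|/4$. For bounded $g$, the first two derivatives of $u\mapsto\mathbb Eg(Z+u)$ are $\mathbb E[Zg(Z+u)]$ and $\mathbb E[(Z^2-1)g(Z+u)]$. Both are bounded by $\sup|g|$. Apply Taylor's formula to the odd function $f_i$ and the even function $f_i^2$. The mean of the sum is then within $t\|v\|_2^2$ of $\ell_f(v)$. Its variance is within $2t^2\|v\|_2^2\le\|f\|^2/8$ of $\|f\|^2$. The claim follows from Berry–Esseen and a comparison of the two normal laws. ∎

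**Proof of Theorem 4.** Constants in this proof may depend on $K$. Rescale so that $D=I$. Let $\theta$ attain the minimum defining $\rho=\rho(k)$, and put $v=\mu-U\theta$. We have $\|\theta\|_2\le\rho\le\|\mu\|_2\le K\sqrt{1+K^2}$, so $\|v\|_2\le C$. Given $y=1$, the input can be written as
$$x=(z+v)+U(\xi+\theta),$$
where $z$ and $\xi$ are independent standard normal vectors.

*Upper bound.* Let $(f,t)$ be the maximizer for $v$ in Lemma 3. The minimality of $\theta$ and part 2 of that lemma give
$$0\le2\theta^{\mathsf T}u-2\ell_f(Uu)+O(\|u\|_2^2)\qquad(u\in\mathbb R^r).$$
Hence $\ell_f(Uu)=\theta^{\mathsf T}u$ for all $u$. If $\|f\|=0$, then $\theta=0$ and $\rho=0$, and a constant classifier suffices.

Otherwise $2kt\le\ell_f(v)\le C\|f\|$, so $t/\|f\|\le C/k$. Moreover,
$$\ell_f(\mu+U\xi)-2kt=\|f\|^2+\|\theta\|_2^2+\theta^{\mathsf T}\xi=\rho^2+\theta^{\mathsf T}\xi.$$
Apply Theorem 1, and then Lemma 4 conditionally on $\xi$. Since $\mathbb E\|\mu+U\xi\|_2^2\le C(1+r)$,
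$$
\mathcal L(\mathcal C_{v,t},k)\le\mathbb P\big(\|f\|Z+\theta^{\mathsf T}\xi\le-\rho^2\big)+\frac{C(1+r)}k=\bar\Phi(\rho)+\frac{C(1+r)}k.
$$

*Lower bound.* We may assume that $k$ exceeds a large constant. Obtain $v^+$ by appending to $v$ a total of $n$ coordinates equal to $1/(k\sqrt n)$. For large $n$, the value of $k_0$ for $v^+$ exceeds $k$. Zero coordinates do not affect (4), so Lemma 3 gives $\rho_0(v^+)\le\rho_0(v)+1/k$.

Apply Section 3.2 to $\mathcal N(v^+,I)$, changing the signs of coordinates as needed. Let $f,t,F,a,Q,w,W,W'$ now denote the resulting objects. By (7), $t/\|f\|\le C/k$. Define
$$\tilde P=\mathcal N(v^+,I)\otimes\mathcal N(\theta,I_r),\qquad\tilde Q=Q\otimes\mathcal N(0,I_r),\qquad H(x,u)=F(x)+\theta^{\mathsf T}u.$$
The map $\Pi(x,u)=x_{[1:d]}+Uu$ sends $\tilde P$ to $\mathcal N(\mu,\Sigma)$. Also $d\tilde P=\lambda e^{H-a}d\tilde Q$, where $\lambda\le1$ by Jensen's inequality.

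Take $\xi$ independent of $(W,W')$. The vectors $(W,\xi)$ and $(W',-\xi)$ both have law $w\tilde Q$ and satisfy the hypothesis of Theorem 2. Their values of $H$ sum to $2a$. So the derivation of (13) applies with $H$ in place of $F$. Using $\Delta\le|w-1|$ and Lemma 2, we obtain
$$\mathcal L^*(k)\ge\mathbb E_{\tilde P}\,\chi(H-a)-C/k.$$
Lemma 4, applied conditionally on the last $r$ coordinates, turns this into
$$\mathcal L^*(k)\ge\bar\Phi\bigg(\frac{\ell_f(v^+)-2kt+\|\theta\|_2^2}{\sqrt{\|f\|^2+\|\theta\|_2^2}}\bigg)-\frac Ck.$$
By Lemma 3 and Cauchy–Schwarz, the argument of $\bar\Phi$ is at most $\sqrt{\rho_0(v^+)^2+\|\theta\|_2^2}\le\rho+1/k$. ∎

**Proof of Corollary 1.** The first bound is Theorem 4 with $r=0$. For the second, we may assume that $\varepsilon=2/k\le c_0$, because $\rho\le1$.

Suppose first that $k\ge k_0$, and put $k_1=\|\nu\|_1/\sqrt{2\pi}$. Since $\Phi(u)-\frac12\ge(u-u^3/6)/\sqrt{2\pi}$ for $u\geq0$, we have $k_1\le k_0+1$. If $k\ge k_1$, then $\rho=0$. Otherwise $\rho_0(k\nu/k_1)=0$, and Lemma 3 gives $\rho\le1-k/k_1\le1/k$. In both cases $k\rho\le1$, and a constant classifier is within $C/k$ of optimal.

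Now suppose that $k<k_0$, and use the notation of Appendix B. The centered summands of $F$ are bounded by $2t\le1$, so $\lambda\ge e^{-\sigma^2}$. By Lemma 2,
$$\mathbb E_Q[h\chi]\ge\mathbb E_Q\chi-\mathbb E_Q|F-a|\ge\tfrac12-C\varepsilon-\sigma.$$
With (8) and (14), this gives $\mathcal L^*(k)\ge\frac12-C(\sigma+\varepsilon)$. The first bound of the corollary then implies $\rho+1/k\le C(\sigma+\varepsilon)$. Substituting this in (14) completes the proof. ∎

## D Proof of Theorem 5

Let $x\sim\mathcal N(\mu,\Sigma)$ and $V=\sum_i\operatorname{sgn}x_i$, so that $\mathbb EV=2k_0$. Let $\Omega$ be the correlation matrix. By the Schur product theorem, its entrywise powers satisfy $\Omega^{\circ n}\preceq\zeta I$ for $n\ge1$. Expand each sign in orthonormal Hermite polynomials of the standardized coordinate, and let $\gamma_n\in\mathbb R^d$ collect the coefficients of degree $n$. Then
$$\operatorname{Var}V=\sum_{n\ge1}\gamma_n^{\mathsf T}\Omega^{\circ n}\gamma_n\le\zeta\sum_i\operatorname{Var}(\operatorname{sgn}x_i)\le\zeta d.$$
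Majority vote has robust error at most $\mathbb P(V\le2k)$, so Chebyshev's inequality gives the first bound.

For the second, we use the Ising structure of Gaussian signs, as in [7]. Given the magnitudes $|x_i|$, the signs $s_i$ have law proportional to $\exp(\sum_{i<j}J_{ij}s_is_j+\sum_ih_is_i)$, where
$$J_{ij}=-(\Sigma^{-1})_{ij}|x_ix_j|\ge0,\qquad h_i=(\Sigma^{-1}\mu)_i|x_i|\ge0.$$
For any such law, the Edwards–Sokal coupling [4] provides a random graph on $\{0,1,\dots,d\}$ with the following property. Given the graph, all signs in the component of $0$ equal $+1$, and each other component carries a single independent uniform sign.

Let $N$ be the number of coordinates in the component of $0$. Obtain $x'$ by reversing the signs of all other coordinates. Then $x'$ has the law of $x$, and $\|x+x'\|_0=N$. Furthermore, $N$ is the conditional expectation of $V$ given the magnitudes and the graph. Hence $\mathbb EN=2k_0$ and $\operatorname{Var}N\le\zeta d$.

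As in the proof of Theorem 2, the event $N\le2k$ forces $x\in A_+$ or $x'\in A_-$. So $\mathcal L^*(k)\ge\frac12\mathbb P(N\le2k)$, and Chebyshev's inequality gives the second bound. ∎
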